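\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Vars}{\operatorname{Vars}}
\newcommand{\CC}{\operatorname{CC}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}

\title{A Short Proof of the Communication Lower Bound for SDDs\\ and Applications to Query Compilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Beame and Liew that a
Boolean function of best $(1/3,2/3)$-partition communication complexity $C$
needs sentential decision diagrams (SDDs) of size at least $2^{\sqrt C-1}$.
The proof consists of one induction on the diagram and a protocol in which
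every round is a single message, justified by the pigeonhole principle.
It also yields the bound $2^{\sqrt{2C}-3}$. From the same induction we obtain
short proofs of exponential SDD lower bounds for database query lineages.
\end{abstract}

\section{Introduction}

A common way to compute the probability of a Boolean predicate is to compile it
into a form on which weighted model counting is easy. The cost of this method
is at least the size of the compiled form, so size lower bounds tell us where it
must fail. A widely used target is the \emph{Sentential Decision Diagram
(SDD)}~\cite{Dar11}, which generalizes the ordered binary decision diagram by
arranging the variables in a binary tree, called a vtree.

The main theorem of Beame and Liew~\cite{BL15} connects SDDs to two-party
communication. An SDD of size $N$ has a $\log N$-bit unambiguous protocol across
every cut of its vtree, and a $(\log N+1)^2$-bit deterministic one. Hence a
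function that needs $C$ bits under every $(1/3,2/3)$-partition of its variables
needs SDDs of size $2^{\sqrt C-1}$.

In this paper we prove these statements from the definitions, in two steps:\\
(1) There is a fixed list of $N$ sets such that, whatever Alice's input is, the
inputs of Bob that the SDD accepts form a disjoint union of sets on the list.\\
(2) For any such list, one of the players, known in advance, can send a single
message that eliminates half of it.

The resulting protocol uses $\frac12\log^2N+O(\log N)$ bits. Step (1) and a
matching argument also give the applications to database queries
in~\cite{BL15}, without the square root in the exponent.

\paragraph{Related work:}
The earlier proofs that we know first partition the satisfying assignments into
rectangles and then invoke a theorem of Yannakakis~\cite{Yan91}. Each of our
steps simplifies one of these stages, and owes its underlying idea to earlier
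work.

For the first stage, \cite{BL15} introduces pruned vtrees and pruned SDDs, shows
that restriction produces them, and tracks disjointness down a path of the
vtree. The decomposition itself goes back to Pipatsrisawat and
Darwiche~\cite{PD10}. The now standard argument, due to Bova, Capelli, Mengel and
Slivovsky~\cite{BCMS16}, shows that the certificates through a gate form a
rectangle, eliminates gates one at a time, and checks that the rectangles
obtained are disjoint. Step (1) needs no certificates and never modifies the
circuit. The closest argument is that of de Colnet and
Szeider~\cite[Proposition~3.5]{CS26}, who bound the rank across a vtree cut by
induction from the inputs upward. Our induction carries disjoint unions in
place of linear combinations, since disjointness is what the protocol needs.

For the second stage, Yannakakis turns the rectangles into an instance of the
clique versus independent set problem and halves the graph repeatedly according
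to vertex degrees. The halving idea goes back to~\cite{AUY83}; see~\cite{GGNS26}
for a recent variant. In a round of the protocol as given in~\cite{BL15}, Alice
looks for a suitable vertex, Bob looks for one if she fails, and the listener
tests two stopping conditions. Step (2) uses the same degree idea, but selects
the speaker by majority, so that a failure to find a vertex also halves the
list. This removes the fallback, the replies and the stopping conditions. We
claim no priority for the leading constant $\frac12$, which Hajnal obtained for
the related problem of separating cliques from independent sets
(see~\cite{BLT14}).

For query lineages, Bova and Szeider~\cite{BS17} already removed the square
root by using rank. Balancing only the unary variables and then matching them is
a device used by Mengel and Vinall-Smeeth~\cite{MV26} for the formula $H_0$, in
the much harder setting of unstructured circuits. We apply it to inversions of
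every length.

\paragraph{Roadmap:}
Section~\ref{background} fixes notation. Section~\ref{main} contains the whole
proof of the main theorem and uses no outside results.
Section~\ref{applications} treats query lineages, and Section~\ref{discussion}
discusses tightness. We do not revisit the separate simulation of DNNFs by
OR-FBDDs in~\cite{BL15}.

\section{Background and Definitions}
\label{background}

All logarithms are to base 2, and $\bX$ is a set of at least two Boolean
variables. A node of a circuit \emph{mentions} the variables that occur at the
leaves of its subcircuit.

\begin{definition}
A \emph{vtree} on $\bX$ is a rooted full binary tree with leaf set $\bX$. We
write $\Vars(v)$ for the set of leaves of the subtree rooted at $v$. Each vertex
$b$ determines a \emph{shell partition} $(\bA,\bB)$, where $\bB=\Vars(b)$ and
$\bA=\bX\setminus\bB$.
\end{definition}

\begin{definition}
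An \emph{SDD} respecting a given vtree is a constant, a literal, or a circuit
$\bigvee_{i}(p_i\wedge s_i)$ in which the $p_i$ and $s_i$ are SDDs respecting
that vtree and
\begin{itemize}
\item for some internal vertex $v$ with children $v_L,v_R$, each $p_i$ mentions
only variables of $\Vars(v_L)$ and each $s_i$ only variables of $\Vars(v_R)$;
\item every assignment satisfies exactly one $p_i$.
\end{itemize}
We say that the AND nodes $p_i\wedge s_i$ \emph{sit at} $v$. Subcircuits may be
shared. The \emph{size} is the total number of OR nodes, AND nodes and leaves.
\end{definition}

This includes the SDDs of~\cite{BL15}, with the same measure of size. By the
second condition, no assignment satisfies two children of an OR node.

Given $f:\{0,1\}^{\bX}\to\{0,1\}$ and a partition $(\bA,\bB)$ of $\bX$, suppose
that Alice knows $x\in\{0,1\}^{\bA}$ and Bob knows $y\in\{0,1\}^{\bB}$. We write
$\CC(f(\bA,\bB))$ for the least worst-case number of bits in a deterministic
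protocol whose last bit is $f(x,y)$; see~\cite{KN97}. The \emph{best
$(1/3,2/3)$-partition communication complexity} of $f$ is the minimum of this
quantity over partitions with $|\bA|,|\bB|\ge|\bX|/3$. In an \emph{unambiguous}
protocol, Alice guesses one of the messages that her input allows and Bob
accepts or rejects it. Exactly one guess must be accepted if $f(x,y)=1$, and
none otherwise. Its cost is the logarithm of the total number of messages.

\section{From SDDs to Communication Protocols}
\label{main}

Fix an SDD of size $N$ for $f$, a vertex $b$ of its vtree, and the corresponding
shell partition $(\bA,\bB)$. Let $Y=\{0,1\}^{\bB}$ be the set of Bob's inputs.

\subsection{Restrictions as Disjoint Unions}

\begin{definition}
For a node $u$ and an input $x$ of Alice, let $u|_x$ be the set of $y\in Y$ such
that $(x,y)$ satisfies $u$. If $u$ mentions no variable of $\bA$, this set does
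not depend on $x$ and we denote it by $P_u$. For every other node we put
$P_u=Y$. The $N$ sets $P_u$ are the \emph{pieces}.
\end{definition}

\begin{proposition}
\label{pieces}
For every $x$ and every node $u$, the set $u|_x$ is a union of zero or more
pairwise disjoint pieces.
\end{proposition}

\begin{proof}
We use induction from the leaves. If $u$ mentions no variable of $\bA$, then
$u|_x=P_u$. Suppose that it mentions one.

If $u$ is a literal, then $u|_x$ is $\emptyset$ or $Y=P_u$.

If $u$ is an OR node, then $u|_x$ is the disjoint union of the sets of its
children, each of which is a disjoint union of pieces.

If $u$ is an AND node, it sits at a vertex $v$ outside the subtree rooted at
$b$. One of the two subtrees below $v$ therefore has no variable of $\bB$, so
$x$ makes one child of $u$ constant. Thus $u|_x$ is empty or equals the set of
the other child.
\end{proof}

Apply this to the root and fix one such union for each $x$. We obtain a set
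$K_x$ of nodes, whose pieces are pairwise disjoint, with
\begin{equation}
\label{union}
f(x,y)=1\quad\Longleftrightarrow\quad y\in\bigcup_{u\in K_x}P_u .
\end{equation}

\begin{corollary}[{\cite[Theorem~3.5]{BL15}}]
The function $f$ has an unambiguous protocol of cost at most $\log N$ under
$(\bA,\bB)$.
\end{corollary}

\begin{proof}
Alice guesses $u\in K_x$, and Bob accepts if $y\in P_u$.
\end{proof}

\subsection{A Deterministic Protocol with One Message per Round}

\begin{theorem}
\label{protocol}
Let $t=\lceil\log N\rceil$. Then $\CC(f(\bA,\bB))\le t(t+1)/2+2$.
\end{theorem}

\begin{proof}
Add dummy nodes with empty pieces until there are $2^t$ nodes. Say that Alice
\emph{holds} $u$ if $u\in K_x$, and that Bob \emph{holds} $u$ if $y\in P_u$. By
\eqref{union}, they must decide whether they hold a common node. Two distinct
nodes \emph{clash for Alice} if their pieces intersect, and \emph{clash for Bob}
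otherwise. Neither player can hold two nodes that clash for that player.

The players keep a public list of live nodes, initially all of them. Suppose
that $2h=2^j$ nodes are live, with $j\ge1$. Each live node clashes with all
$2h-1$ others, and so with at least $h$ of them for the same player. Assign it
to that player. One of the players is assigned at least $h$ nodes. This player
is the speaker, and $H$ is a set of exactly $h$ nodes assigned to the speaker.
\begin{itemize}
\item If the speaker holds a node of $H$, the speaker names one, and $h$ live
nodes that clash with it for the speaker are deleted.
\item Otherwise the speaker says ``none'', and $H$ is deleted.
\end{itemize}
Ties are broken by a fixed rule, so both players know the speaker, the set $H$
and the new list. There are $h+1\le2^j$ possible messages, so the round costs
$j$ bits. It leaves $2^{j-1}$ live nodes. The speaker holds none of the deleted
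nodes, so a common node is never deleted.

After $t+(t-1)+\dots+1$ bits, one node is live. Alice says whether she holds it,
and Bob announces whether they both do.
\end{proof}

It remains to choose $b$, which we do by the usual balancing argument.

\begin{lemma}
\label{balance}
If $n\ge2$ leaves of a vtree are marked, then for some vertex $b$ the set
$\Vars(b)$ contains between $n/3$ and $2n/3$ marked leaves.
\end{lemma}

\begin{proof}
Take a lowest vertex whose subtree has at least $n/3$ marked leaves. If it is a
leaf, it has $1\le 2n/3$ of them. Otherwise each of its two children has fewer
than $n/3$.
\end{proof}

The first bound below is the main theorem of~\cite{BL15} (Theorem~3.9 there).

\begin{theorem}
\label{mainthm}
Let $f$ have best $(1/3,2/3)$-partition communication complexity $C$ and an SDD
of size $N$. Then $N\ge2^{\sqrt C-1}$ and $N\ge 2^{\sqrt{2C}-3}$.
\end{theorem}

\begin{proof}
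If $N\le2$, then $f$ is a constant or a literal, so $C\le1$ and both bounds
hold. Otherwise put $\lambda=\log N+1>2.58$, so that $\lambda(\lambda-1)>4$.
Choose $b$ by Lemma~\ref{balance} with all leaves marked. Since $t\le\lambda$,
Theorem~\ref{protocol} gives
\[
C\le\frac{\lambda(\lambda+1)}2+2\le
\min\Bigl\{\lambda^2,\ \frac{(\lambda+2)^2}2\Bigr\},
\]
and the two bounds follow by taking square roots.
\end{proof}

\section{Lower Bounds for Query Lineages}
\label{applications}

The applications in~\cite{BL15} concern unions of conjunctive queries (UCQs).
The \emph{lineage} of a query over a database is the Boolean function, with one
variable per tuple, that says which subsets of the database satisfy the query.
With $i,j$ ranging over $[m]$, the basic examples are
\[
H_0=\bigvee_{i,j}R_iS_{ij}T_j,\qquad
H_1=\bigvee_{i,j}(R_iS_{ij}\vee S_{ij}T_j),\qquad
Q_V=H_1\vee\bigvee_{i,j}R_iT_j .
\]
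For $k\ge1$, call the sequence of variables $R_i,S^1_{ij},\dots,S^k_{ij},T_j$
the \emph{chain} of $(i,j)$. Its \emph{links}, numbered $0,\dots,k$, are the
conjunctions of consecutive variables. Let $H_{k\ell}$ be the disjunction of the
$\ell$-th links of all $m^2$ chains. A \emph{subfunction} is the result of
fixing some variables to constants.

\begin{theorem}
\label{chains}
Let $k,m\ge1$ and $r=\lceil 2m/(3k+3)\rceil$. If each of $H_{k0},\dots,H_{kk}$
is a subfunction of $f$, then every SDD for $f$ has size at least $2^r-1$.
\end{theorem}

\begin{proof}
Take an SDD of size $N$. Mark the $2m$ variables $R_i$ and $T_j$, and take the
shell partition given by Lemma~\ref{balance}. Suppose that a side with the
fewest marks has $a$ of the $R_i$ and $a'$ of the $T_j$, so that
$2m/3\le a+a'\le m$. The other side has $m-a'\ge a$ of the $T_j$ and $m-a\ge a'$
of the $R_i$. We can therefore form $a+a'$ disjoint pairs $\{R_i,T_j\}$, each
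split by the partition.

The chains of these pairs share no variables, and each has a split link. Hence
for some $\ell$ we can choose $r$ of the chains whose $\ell$-th links are split.
Restrict $f$ to $H_{k\ell}$ and set all remaining variables outside these $r$
links to 0. Every other term of $H_{k\ell}$ vanishes, since it contains an
$S$-variable belonging only to its own chain. What remains is
$\bigvee_{e=1}^r x_ey_e$, where the $x_e$ are distinct variables of Alice and
the $y_e$ are distinct variables of Bob.

The matrix $(f(x,y))_{x,y}$ thus has $J-D$ as a submatrix, where $J$ is the
all-ones matrix and
$D=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^{\otimes r}$. Since
$D$ is invertible, its real rank is at least $2^r-1$. On the other hand, by
\eqref{union} each of its rows is a sum of indicator vectors of pieces, so its
rank is at most $N$.
\end{proof}

\begin{corollary}
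\label{basic}
Every SDD for $H_0$, $H_1$ or $Q_V$ has size at least $2^{\lceil m/3\rceil}-1$.
\end{corollary}

\begin{proof}
Take $k=1$ and $S^1_{ij}=S_{ij}$. Fixing all the $T_j$ gives $H_{10}$ and fixing
all the $R_i$ gives $H_{11}$, where the value used is 1 for $H_0$ and 0 for
$H_1$ and $Q_V$.
\end{proof}

Since $Q_V$ has a free binary decision diagram (FBDD) of size
$O(m^2)$~\cite{JS13}, this recovers the exponential separation of FBDDs from
SDDs. For general queries we use the same result of Jha and Suciu
as~\cite{BL15}. It is the only property of \emph{inversions} that we need.

\begin{proposition}[\cite{JS13}]
Fix a UCQ with an inversion of length $k\ge1$. For each $m$ there is a database
with $O(m^2)$ tuples over which its lineage has all of $H_{k0},\dots,H_{kk}$ as
subfunctions.
\end{proposition}

\begin{corollary}
\label{ucq}
Every SDD for this lineage has size at least $2^{\lceil2m/(3k+3)\rceil}-1$.
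\end{corollary}

We have $r\ge m/(3k)$ and $2^r-1\ge2^{\sqrt r-1}$, so Corollaries~\ref{basic}
and~\ref{ucq} imply the bounds $2^{\sqrt{m/3}-1}$ and $2^{\sqrt{m/k}/3-1}$
of~\cite{BL15}. They also hold for the dual functions $\neg f(\neg x,\neg y)$,
for which the same proof produces the submatrix $D$ in place of $J-D$.

\section{Discussion}
\label{discussion}

We used only two properties of SDDs: the children of an OR node are mutually
exclusive, and every AND node is binary and sits at a vertex of the vtree. These
are the defining properties of structured deterministic DNNFs, so all of our
proofs apply to that class unchanged. In~\cite{BL15} this extension is obtained
by appeal to~\cite{PD10}.

An argument that uses only these properties cannot do much better.
Vinall-Smeeth~\cite{Vin24} constructs structured deterministic DNNFs of size $N$
whose best-partition communication complexity is $\log^{2-o(1)}N$. Moreover, the
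game solved in Theorem~\ref{protocol}, with arbitrary pieces, contains the
clique versus independent set problem: let $P_u$ be the family of independent
sets containing the vertex $u$. Pabbaraju~\cite{Pab26} shows that this problem
can require $\Omega(\log^2N)$ bits on $N$ vertices. Our proof never uses the
further requirement on SDDs that the $p_i$ cover all assignments. Can that
requirement be used to obtain a protocol with $o(\log^2N)$ bits?

\end{document}
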